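# Is a Volume Comparison Sufficient for Exponential Lower Bounds in Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Kakade, Wang and Yang proved that reinforcement learning can require $\Omega(\min\{|\mathcal S|,2^H,\exp(d\delta^2/16)\})$ trajectories even when $d$ given features approximate the $Q$-function of every policy to within $\delta$. Their proof, and the later versions known to us, obtain the exponential from a concentration inequality or from the Johnson–Lindenstrauss lemma. We give a proof that uses neither. The features are found by comparing the volumes of balls and expanding one square, and the rest is counting. The argument takes less than a page, invokes no outside theorem, and improves $1/16$ to $1/2$. It also proves their model-based lower bound, and a second volume comparison proves their policy-based one.

## 1 Introduction

An agent facing a large state space usually works with features: each state-action pair is mapped to $\mathbb R^d$, and values are predicted by linear functions. Du et al. (2020) showed that accurate prediction does not make learning easy. With horizon $H$, an approximation error of order $\sqrt{H/d}$ already allows instances that need $\Omega(2^H)$ trajectories.

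Their instance is a binary tree with one hidden reward. The substance of the theorem is that a single low-dimensional feature map fits every position of that reward. The usual proof samples the features at random, applies an exponential tail bound to each inner product, and takes a union bound over pairs. Short presentations cite the tail bound, or the whole step. This suggests a question:

> **Can the lower bound be proved at full strength without random features and without a tail bound?**

**Our Contributions.** It can, and the complete proof is shorter as a result.

1. For value-based learning, the main theorem of Du et al., we construct the features with one displayed inequality. The only facts used are that a ball of radius $r$ in $\mathbb R^d$ has $r^d$ times the volume of the unit ball, and that $1-t\le e^{-t}$.
2. One observation replaces their case analysis and also covers model-based learning: on each level of the tree, every function to be approximated has at most one nonzero value.
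3. For policy-based learning, we write the linear policy down explicitly. This removes their convex-hull lemma and separating-hyperplane step.

The tree and the use of nearly orthogonal features are due to Du et al., and the geometric ideas are classical (see Section 2). Our contribution is the shorter argument obtained by combining them.

## 2 Related Work

| Argument | Setting | How the features are obtained | Exponent |
|---|---|---|---|
| Du et al. (2020) | MDPs | random unit vectors, spherical tail bound, union bound | $d\delta^2/16$ |
| Van Roy and Dong (2019) | bandits | lemma of Du et al., cited | $d\delta^2/8$ |
| Lattimore et al. (2020) | bandits | Johnson–Lindenstrauss lemma, cited | $d\delta^2/8$ |
| Folklore variant | either | random signs, Hoeffding's inequality, union bound | $d\delta^2/4$ |
| This paper | MDPs | volume comparison | $d\delta^2/2$ |

*Table 1: Proofs of the lower bound for approximately linear values.*

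### 2.1 Previous Lower Bounds

**Earlier proofs.** Du et al. combine a tail bound of Dasgupta and Gupta (2003) with a reduction from an index-query problem, which they analyze by Yao's principle. Van Roy and Dong (2019) and Lattimore et al. (2020) isolate the underlying bandit problem and point out that it suffices to approximate one-hot vectors. Theirs are the simplest treatments we know, and we adopt that formulation. Both cite the existence of the features.

The most elementary standard way to supply the features uses random signs; see Adamczyk et al. (2026, Section 4.2) for an instance in another context. Written out in full, it needs the exponential Markov inequality, a bound on a moment generating function, an optimization of the free parameter, and a union bound. The volume comparison in Appendix B.1 replaces this chain. Our Appendix B.2 is the standard needle-in-a-haystack count, applied directly to the MDP.

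**Geometric sources.** Adding points to a spherical code until their caps cover the sphere is the argument of Chabauty, Shannon and Wyner, the analogue of the Gilbert–Varshamov bound (see Jenssen et al., 2018). The balls we use come from Ball (1997, Lecture 2) and Tkocz (2012), who bound the area of a cap by enclosing the cone over it in a ball of radius $\sqrt{1-\delta^2}$. We run the greedy argument on these balls themselves, so caps, cones and surface measure are not needed. The resulting number of nearly orthogonal vectors, of order $\exp(d\delta^2/2)$, is also classical (Kainen and Kůrková, 1993).

### 2.2 Previous Upper Bounds

Wen and Van Roy (2013) learn deterministic systems with polynomially many samples when $Q^*$ is exactly linear. In bandits with approximation error $\delta$, Lattimore et al. (2020) find an $O(\delta\sqrt d)$-optimal action with nearly linearly many queries in $d$. Alon (2009) bounds the rank of a perturbed identity matrix from below, which limits how many one-hot vectors $d$ features can approximate. Milo (2026) extends that bound to perturbed triangular matrices. Our proofs use none of these results.

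## 3 Preliminaries

We write $[H]=\{0,\dots,H-1\}$. Norms are Euclidean, and $e_1$ is the first standard basis vector.

### 3.1 Episodic Reinforcement Learning

An MDP of horizon $H$ has a state space $\mathcal S$ split into levels $\mathcal S_0,\dots,\mathcal S_{H-1}$, an initial state in $\mathcal S_0$, an action set $\mathcal A$, transitions $P$ from each level to the next, and rewards $R$. The total reward of an episode lies in $[0,1]$. All our MDPs have $\mathcal A=\{0,1\}$ and deterministic transitions and rewards.

Policies may be randomized. A policy is *$\varepsilon$-optimal* if its expected total reward is within $\varepsilon$ of the best possible.

### 3.2 $Q$-function and Optimality Gap

For $s\in\mathcal S_h$, let $Q_h^\pi(s,a)$ be the expected reward from level $h$ onward when the agent plays $a$ at $s$ and then follows $\pi$. Let $Q_h^*=\max_\pi Q_h^\pi$. An MDP has *optimality gap $\rho$* if, at every state, each suboptimal action has $Q^*$-value at least $\rho$ below the maximum.

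### 3.3 Query Models

We use the Known Transition model, the strongest one considered by Du et al. The algorithm knows the transitions and a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, and it may start a trajectory at any state. It may be adaptive and randomized, and its cost is its worst-case number of trajectories. Lower bounds in this model also hold for a generative model and for ordinary episodic interaction.

In each family below, all members share their states, transitions and feature map. An algorithm must meet its guarantee on every member.

## 4 Main Results

### 4.1 Lower Bound for Value-based Learning

**Assumption 4.1 (Policy Completeness).** For every policy $\pi$ and level $h$, some $\theta_h^\pi\in\mathbb R^d$ satisfies $|Q_h^\pi(s,a)-\langle\theta_h^\pi,\phi(s,a)\rangle|\le\delta$ on $\mathcal S_h\times\mathcal A$.

**Theorem 4.1.** *Let $S,H,d$ be positive integers, let $\delta>0$, and suppose that*
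$$m:=\min\{S,\ 2^H,\ \exp(d\delta^2/2)\}\ge4 .$$
*There is a family of two-action deterministic MDPs, with at most $S$ states and horizon at most $H$, that satisfies Assumption 4.1 and on which returning a $1/2$-optimal policy with probability $0.9$ requires at least $m/5-2$ trajectories. If $S\ge2H$, the MDPs can be taken to have exactly $S$ states and horizon exactly $H$.*

This contains Theorem 4.1 of Du et al., with a larger exponent. The condition $m\ge4$ does not affect an $\Omega(m)$ bound. Taking $\pi$ optimal shows that the bound also holds when only $Q^*$ must be approximated.

### 4.2 Lower Bound for Model-based Learning

**Assumption 4.2 (Approximate Linear MDP).** There are vectors $\beta_h\in\mathbb R^d$ and a map $\psi:\mathcal S\to\mathbb R^d$ such that, for all $h$, all $(s,a)\in\mathcal S_h\times\mathcal A$ and all states $s'$ on the next level,
$$|R(s,a)-\langle\beta_h,\phi(s,a)\rangle|\le\delta,\qquad |P(s'\mid s,a)-\langle\psi(s'),\phi(s,a)\rangle|\le\delta .$$

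**Theorem 4.2.** *Theorem 4.1 holds with a family that also satisfies Assumption 4.2.*

### 4.3 Lower Bound for Policy-based Learning

**Assumption 4.3 (Linear Policy with Margin).** All features are unit vectors, and each state $s$ has a unique optimal action $\pi^*(s)$. For every level $h$, some unit vector $\theta_h$ satisfies
$$\langle\theta_h,\ \phi(s,\pi^*(s))-\phi(s,a)\rangle\ge\Delta\qquad\text{for all }s\in\mathcal S_h,\ a\ne\pi^*(s).$$

**Theorem 4.3.** *Let $n=\min\{H,d\}\ge3$ and $0<\Delta\le1/100$. There is a family of two-action deterministic MDPs, with horizon $n$ and optimality gap $1/(2n)$, that satisfies Assumption 4.3 and on which returning a $1/4$-optimal policy with probability $0.9$ requires at least $0.9\cdot2^n-2$ trajectories.*

This is Theorem 4.3 of Du et al. with explicit constants. Their construction likewise shortens the horizon to $\min\{H,d\}$.

### 4.4 Proof Ideas

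**The tree.** The agent spells a binary string, one bit per step, and is paid $1$ for spelling a secret string $w$. Each trajectory tests one string, so the agent must test a constant fraction of them. After a wrong bit no policy can earn the reward. Hence, on each level, every $Q^\pi$ vanishes except at one pair, and nearly orthogonal unit vectors approximate all such functions.

**The features.** Choose the vectors one at a time. Each chosen vector $v$ excludes two balls of radius $\sqrt{1-\delta^2}$, centered at $\pm\delta v$. Any point of the unit ball that is not excluded points in a direction nearly orthogonal to all the chosen vectors. Each excluded ball has relative volume at most $\exp(-d\delta^2/2)$, so the process lasts exponentially many steps.

**Linear policies.** A small bonus for each zero in the string makes action $0$ optimal at all states of a level except at most one. A threshold on the inner product with that state's feature singles it out.

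Complete proofs are in Appendices A and B.

## 5 Separations

Du et al. combine their lower bounds with known upper bounds to separate exact from approximate representations, value-based from policy-based learning, and reinforcement learning from both supervised and imitation learning. Theorems 4.1 and 4.3 supply the lower bound in each case.

The first separation now appears at a dimension eight times smaller. With enough states, deterministic systems need $\Omega(2^H)$ trajectories as soon as $d\ge(2\ln2)H/\delta^2$, whereas polynomially many suffice when $\delta=0$ (Wen and Van Roy, 2013).

## References

- M. Adamczyk, R. Ueltzen and J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18, 3–15, 2009.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.
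- S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 60–65, 2003.
- S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020. arXiv:1910.03016.
- M. Jenssen, F. Joos and W. Perkins. On kissing numbers and spherical codes in high dimensions. arXiv:1803.02702, 2018.
- P. C. Kainen and V. Kůrková. Quasiorthogonal dimension of Euclidean spaces. *Applied Mathematics Letters* 6(3), 7–10, 1993.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020. arXiv:1911.07676.
- T. Milo. Perturbed triangular matrices have high rank: proof and applications. arXiv:2612.14876, 2026.
- T. Tkocz. An upper bound for spherical caps. *American Mathematical Monthly* 119, 606–607, 2012.
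- B. Van Roy and S. Dong. Comments on the Du-Kakade-Wang-Yang lower bounds. arXiv:1911.07910, 2019.
- Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NIPS*, 2013.

## Appendix A: Proofs of Lower Bounds

Call a function $f:X\to[0,1]$ a *spike* if it is nonzero at no more than one point. The following lemma is proved in Appendix B.1.

**Lemma A.1.** *If $|X|\le\frac12\exp(d\delta^2/2)$, there is a map $\phi:X\to\mathbb R^d$ such that, for every spike $f$, some $\theta\in\mathbb R^d$ satisfies $|f(x)-\langle\theta,\phi(x)\rangle|\le\delta$ for all $x\in X$.*

All our instances use the following tree of horizon $n$. The states on level $h\in[n]$ are the binary strings of length $h$. Action $a$ takes $s$ to the string $sa$, and the episode ends after $n$ actions. We identify the pair $(s,a)$ with the string $sa$.

Fix a *baseline* $b:\{0,1\}^n\to[0,1/2]$. For $w\in\{0,1\}^n$, the MDP $M_w$ pays $1$ at the pair $w$, pays $b(x)$ at every other pair $x$ of length $n$, and pays nothing at shorter pairs. The next lemma is proved in Appendix B.2.

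**Lemma A.2.** *Suppose an algorithm uses at most $T$ trajectories and, on each $M_w$, has probability at least $0.9$ of returning a policy that spells $w$ with probability at least $1/2$. Then $T\ge0.9\cdot2^n-2$.*

### A.1 Proof of Lower Bound for Value-based Learning

*Proof of Theorem 4.1.* Take $b=0$, and let $n\ge1$ be the integer with $m/4<2^n\le m/2$. The tree has horizon $n<H$ and fewer than $S/2$ states. Each level has at most $2^n\le\frac12\exp(d\delta^2/2)$ pairs, so we can define $\phi$ on each level by Lemma A.1. These features do not depend on $w$.

In $M_w$ we have $Q_h^\pi(s,a)=0$ unless $sa$ is a prefix of $w$. Thus every $Q_h^\pi$ is a spike, and Assumption 4.1 holds. The value of a policy is its probability of spelling $w$, and the optimal value is $1$. Lemma A.2 therefore gives $T\ge0.9\cdot2^n-2\ge m/5-2$.

To get exact sizes when $S\ge2H$, put a chain of $H-n$ states before the root. At each of them, both actions move forward, pay nothing and have feature $e_1$. Then fill the last level with unreachable states, with zero rewards and zero features, until there are $S$ states. Every $Q^\pi$ is constant on each chain level and zero at the unreachable states, so the new pairs are fitted exactly. Their rewards do not depend on $w$, so the lower bound is unchanged. ∎

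### A.2 Proof of Lower Bound for Model-based Learning

*Proof of Theorem 4.2.* On each level of the tree, $R$ is a spike. So is $(s,a)\mapsto P(s'\mid s,a)$ for each $s'$, since at most one pair leads to $s'$. Lemma A.1 supplies $\beta_h$ and $\psi(s')$. On the chain levels both functions are constant and are fitted exactly, as are the zero rewards at the unreachable states. ∎

### A.3 Proof of Lower Bound for Policy-based Learning

*Proof of Theorem 4.3.* Let $b(x)$ be the number of zeros in $x$ divided by $2n$. A policy that spells $w$ with probability $p$ has value at most $p+(1-p)/2$ in $M_w$. A $1/4$-optimal policy therefore has $p\ge1/2$, and Lemma A.2 gives the stated bound.

**The gap.** If a state $s$ is not a prefix of $w$, action $0$ beats action $1$ by exactly $1/(2n)$. If $s$ is a prefix of $w$, the next bit of $w$ beats the other action by at least $1/2$. So optimal actions are unique, the MDP has gap $1/(2n)$, and on each level at most one state prefers action $1$.

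**The features.** By volume, fewer than $4^{n-2}$ closed balls of radius $1/4$ cannot cover the unit ball of $\mathbb R^{n-2}$. We can therefore pick, one at a time, $4^{n-2}\ge2^{n-1}$ points of that ball at pairwise distances greater than $1/4$. Append to each point $y$ the coordinate $\sqrt{1-\|y\|^2}$. This does not decrease distances, so we get unit vectors in $\mathbb R^{n-1}$ with pairwise inner products below $1-\frac12(\frac14)^2=\frac{31}{32}$. Give the states $s$ of each level distinct vectors $p_s$ from this list, and set
$$\phi(s,1)=(p_s,0),\qquad\phi(s,0)=(\mathbf 0,1).$$
These are unit vectors in $\mathbb R^n\subseteq\mathbb R^d$ that do not depend on $w$.

**The margin.** If every state on level $h$ prefers action $0$, then $\theta_h=(\mathbf 0,1)$ has margin $1$. Otherwise let $t$ be the state that prefers action $1$, and put $c=63/64$ and $\theta_h=(p_t,c)/\sqrt{1+c^2}$. Then
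$$\langle\theta_h,\ \phi(s,1)-\phi(s,0)\rangle=\frac{\langle p_t,p_s\rangle-c}{\sqrt{1+c^2}} .$$
The numerator equals $1/64$ for $s=t$ and is below $-1/64$ for the other states of the level. The margin is thus at least $1/(64\sqrt2)>1/100$. ∎

## Appendix B: Technical Proofs

### B.1 Proof of Lemma A.1

If $\delta\ge1/2$, take $\phi\equiv e_1$ and $\theta=e_1/2$. Now let $\delta<1/2$. It suffices to find $|X|$ unit vectors whose pairwise inner products have absolute value at most $\delta$. With these as features, a spike $f$ located at $x$ is approximated by $\theta=f(x)\phi(x)$.

Start from any unit vector $v_1$, and suppose $v_1,\dots,v_k$ have been chosen, with $k<|X|$. The $2k$ closed balls of radius $\sqrt{1-\delta^2}$ centered at the points $\pm\delta v_i$ have less total volume than the unit ball, because $2k(1-\delta^2)^{d/2}\le2k\,e^{-d\delta^2/2}<1$. So some $y$ with $\|y\|\le1$ lies in none of them. Expanding $\|y\mp\delta v_i\|^2>1-\delta^2$ gives, for every $i\le k$,
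$$2\delta\,|\langle y,v_i\rangle|\;<\;\|y\|^2-(1-2\delta^2)\;\le\;\|y\|-(1-2\delta^2)\|y\|\;=\;2\delta^2\|y\| .$$
Hence $y\ne0$, and $v_{k+1}=y/\|y\|$ satisfies $|\langle v_{k+1},v_i\rangle|<\delta$ for all $i\le k$. ∎

### B.2 Proof of Lemma A.2

Fix the algorithm's random bits. Run it on the tree that pays $b(x)$ at every $x\in\{0,1\}^n$, and stop it if it asks for more than $T$ trajectories. Wherever it starts, a trajectory tests at most one string of length $n$, so this run tests at most $T$ such strings.

If $w$ is not tested, the run on $M_w$ is identical to this one. All untested $w$ therefore receive the same output policy, and one policy can spell at most two strings with probability at least $1/2$ each. So the algorithm succeeds for at most $T+2$ values of $w$. Averaging over the random bits gives $0.9\cdot2^n\le T+2$. ∎
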